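# Algebraic convergence of Moment Tensor Potentials to Kohn–Sham density functional theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear interatomic potentials fitted to density functional theory are observed to improve like a power of the number of basis functions. The available error estimates concern simpler models and do not explain this observation.

This paper proves such a power law. We construct one nested family of Moment Tensor Potential bases, independent of the material. We show that with $N$ basis functions it reproduces Kohn–Sham energies per atom and forces with error $O(N^{-s})$, uniformly in the number of atoms. The model is the self-consistent continuum model at positive temperature, with Coulomb interaction and Gaussian nuclei, in a condensed phase. For general local exchange-correlation we assume a continuous, nondegenerate branch of solutions. For the reduced Hartree–Fock model, and for weak exchange-correlation, this assumption is proved.

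## 1. Introduction

Large-scale simulations of materials replace the quantum-mechanical energy by an interatomic potential, usually fitted to Kohn–Sham density functional theory (DFT). For a linear potential, the cost of fitting and the amount of data needed are governed by the number $N$ of basis functions. The basic question is how large $N$ must be to reach accuracy $\varepsilon$ for systems of arbitrary size.

Shapeev [17] introduced the Moment Tensor Potentials (MTP) and observed an error of order $N^{-0.227}$ on a DFT database for tungsten. His error estimate covers a tight-binding model with a fixed number of neighbors. He noted two things left open: removing the bound on the number of neighbors, and proving algebraic convergence for Kohn–Sham DFT itself.

Later work falls into two groups. The first concerns approximation. The atomic cluster expansion [6, 7] is another complete linear basis. Bachmayr, Dusson, Ortner and Thomas [1] obtain super-algebraic rates on a fixed one-particle domain for functions with a convergent body-order expansion. Thomas, Chen and Ortner [19] prove such expansions for tight binding. For self-consistent tight binding, [19] and [18] turn to nonlinear representations.

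The second group concerns locality. It has been proved for tight binding [4] and for the Thomas–Fermi–von Weizsäcker model [12]. Screening in the reduced Hartree–Fock model near a periodic or uniform background is treated in [11, 3, 5].

Locality and body-order convergence do not by themselves give a power law. They suggest a cut-off radius and a body order both proportional to $\log(1/\varepsilon)$. A full basis with these parameters has at least $\varepsilon^{-c\log\log(1/\varepsilon)}$ elements.

We prove that $\varepsilon^{-O(1)}$ MTP basis functions suffice for the Kohn–Sham model, and that they can be chosen before the model is known (Theorems 3.1 and 3.2). The link between the two theories is a class of Gaussian Feynman diagrams. The Kohn–Sham energy can be resummed in diagrams with polynomially bounded weights. Each diagram, in turn, is a *positive* combination of the moment tensor contractions of [17], so it can be sparsified by sampling.

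Several ideas are borrowed. Truncating a holomorphic deformation at logarithmic order, and counting only connected clusters, follow Barvinok [2] and Patel and Regts [14]. The sampling is Maurey's [15]. The maximal volume principle was brought to MTP in [16]. Our fixed-point form of the equations uses Kerker's preconditioner [10, 11].

Section 2 describes the model. Section 3 states and proves the two main theorems, except for the force estimate, which is proved in Section 4 along with a consequence for training. Section 5 verifies the hypothesis for zero or weak exchange-correlation.

## 2. Interatomic Potentials for the Kohn–Sham Model

We consider chemically equivalent atoms. For $r,R>0$, let $\mathcal X(r,R)$ consist of the sets $X\subset\mathbb R^3$ that have mutual distances at least $r$ and meet every closed ball of radius $R$. With vague convergence of $\sigma_X:=\sum_{x\in X}\delta_x$, this is a compact metrizable space. For a measure $\sigma$ put
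$$\eta_\sigma(y):=\int e^{-|y-x|^2}d\sigma(x),\qquad \eta_X:=\eta_{\sigma_X}.$$
On $\mathcal X(r,R)$ we have $0<\eta_-\le\eta_X\le\eta_+$, with constants $\eta_\pm$. The kernel of $e^{t\Delta}$ is denoted by $p_t$. Constants $C$ and $q\in(0,1)$ may change from line to line.

### 2.1. The Model

The nuclear charge density is $Z\eta_X$. Thus the width of a nucleus, which is arbitrary, is our unit of length. Fix $Z>0$, an inverse temperature $\beta>0$, a Coulomb constant $\kappa>0$, and a real analytic function $e_{\rm xc}$ on $(0,\infty)$. Put $v:=e_{\rm xc}'$.

For a bounded potential $U$ let $H:=-\Delta+U$ and
$$\rho[U](y):=f(H)(y,y),\qquad \omega[U](y):=g(H)(y,y),$$
where $f(\lambda)=(1+e^{\beta\lambda})^{-1}$ and $g(\lambda)=-\beta^{-1}\log(1+e^{-\beta\lambda})$. The Kohn–Sham equations are
$$\rho=\rho[U],\qquad U=\phi+v(\rho),\qquad -\Delta\phi=\kappa(\rho-Z\eta_X).\tag{2.1}$$
The chemical potential is absorbed in $\phi$, and periodic solutions are automatically neutral. The free energy density is
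$$\mathfrak e_X:=\omega[U]-U\rho+e_{\rm xc}(\rho)+\tfrac12\phi\,(\rho-Z\eta_X).\tag{2.2}$$

We write $\chi_U:=-\rho'[U]$ for the response operator. A **nondegenerate phase** is a pair $(\Omega,U_*)$ satisfying the following conditions.

**(P1)** The set $\Omega\subset\mathcal X(r,R)$ is closed and invariant under Euclidean motions.

**(P2)** The function $U_*:\Omega\to\mathbb R$ is continuous and $O(3)$-invariant, and $U_X(y):=U_*(X-y)$ solves (2.1) for each $X\in\Omega$.

**(P3)** For each $X\in\Omega$ the linearized equation
$$-\Delta\big(w+v'(\rho)\chi_{U_X}w\big)+\kappa\chi_{U_X}w=0\tag{2.3}$$
has no nonzero solution $w\in L^\infty(\mathbb R^3)$.

These conditions are qualitative: no decay rate and no closeness to a crystal are assumed. Condition (P3) is a form of the usual stability assumption, cf. [8] and [11, Remark 1.7].

We define the site energy by
$$V^{\rm q}(X):=\int e^{-|y|^2}\,\frac{\mathfrak e_X(y)}{\eta_X(y)}\,dy.\tag{2.4}$$
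If $X\in\Omega$ is periodic with respect to a lattice $\Gamma$, its free energy per cell is exactly
$$E^{\rm q}(X):=\int_{\mathbb R^3/\Gamma}\mathfrak e_X=\sum_{x\in X/\Gamma}V^{\rm q}(X-x).$$

### 2.2. The Density Map

Let $k_t$ be the kernel of $e^{-tH}$. By the Feynman–Kac formula,
$$D_t[U](y):=k_t(y,y)=p_t(0)\,\mathbb E\exp\Big(-\int_0^tU(y+\mathfrak b_s)\,ds\Big),\tag{2.5}$$
where $\mathfrak b$ is the Brownian bridge from $0$ to $0$ associated with $\Delta$. This is an entire function of complex $U\in L^\infty$.

**Lemma 2.1.** *Let $M>0$ and $a:=e^{\beta M}$. On a complex neighborhood of fixed radius of the real potentials with $\|U\|_\infty\le M$, the map $\rho$ extends as $\sum_{j\ge0}\rho_j$, where*
$$\rho_j[U]=h_j\sum_{l=0}^j\binom jl(-a)^{j-l}D_{(l+1)\beta}[U],\qquad |h_j|\le C(a+\tfrac34)^{-j},\qquad \sup_y|\rho_j[U]|\le Cq^j.\tag{2.6}$$
*The same holds for $\omega$. For real $U$ with $\|U\|_\infty\le M$,*
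$$\frac{p_\beta(0)}{a(1+a)}\le\rho[U]\le D_\beta[U]\le a\,p_\beta(0).\tag{2.7}$$

*Proof.* With $\zeta=e^{-\beta\lambda}$, both $f$ and $g$ have the form $\zeta h(\zeta)$, with $h$ holomorphic in $|\zeta-a|<a+1$. Let $h_j$ be its Taylor coefficients at $a$.

For real $U$ the operator $T=e^{-\beta H}$ satisfies $0\le T\le a$. By the Dyson series, $\|T-a\|\le a+\frac12$ on a complex neighborhood. Now $\rho_j$ is the diagonal of $h_je^{-\beta H/2}(T-a)^je^{-\beta H/2}$, and $|k_{\beta/2}|\le Cp_{\beta/2}\in L^2$. This gives (2.6). Finally, (2.7) follows from $\zeta/(1+a)\le f\le\zeta$ on the spectrum. ∎

The operator $-D_t'[U]$ has a symmetric kernel $\chi^t$. For real $U$ with $\|U\|_\infty\le M$ it satisfies
$$\chi^t(y,y')=\int_0^tk_s(y,y')k_{t-s}(y,y')\,ds,\qquad e^{-tM}J_t(y-y')\le\chi^t(y,y')\le e^{tM}J_t(y-y'),\tag{2.8}$$
where $J_t:=p_t(0)\int_0^tp_{s(t-s)/t}\,ds$. Hence $\chi_U=\sum_j\chi_j$, where each $\chi_j:=-\rho_j'[U]$ is a finite combination of these kernels. Cauchy's estimate applied to (2.6) gives
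$$\sup_y\int|\chi_j(y,y')|\,dy'\le Cq^j.\tag{2.9}$$

## 3. Moment Tensor Potentials

### 3.1. Representation of Gaussian Diagrams

#### The basis functions

We use the moment tensors of [17] with a Gaussian envelope,
$$M_{\mu,\nu}(\sigma):=\int|x|^{2\mu}x^{\otimes\nu}e^{-|x|^2}d\sigma(x).$$
Let $\alpha$ be a symmetric $k\times k$ matrix of nonnegative integers. The basis function $B_\alpha$ is the contraction of the tensors $M_{\alpha_{ii},\,\sum_{j\ne i}\alpha_{ij}}$ in which the $i$-th and $j$-th tensors share $\alpha_{ij}$ indices. As computed in [17, Section 3.3],
$$B_\alpha(\sigma)=\int b_\alpha\,d\sigma^{\otimes k},\qquad b_\alpha(x_1,\dots,x_k):=\prod_ie^{-|x_i|^2}\prod_{i\le j}(x_i\cdot x_j)^{\alpha_{ij}}.\tag{3.1}$$
The empty matrix gives the constant $1$. We write
$$\#\alpha:=k,\qquad|\alpha|:=\sum_{i\le j}\alpha_{ij},\qquad w_\alpha:=1000^k\int_{(0,\infty)^{3k}}b_\alpha.$$

Fix a smooth $\vartheta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $N\ge2$ put $\vartheta_N(x):=\vartheta(|x|-\log N)$. For an atomic environment $u=(u_i)$ let
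$$B^N_\alpha(u):=B_\alpha\Big(\sum_i\vartheta_N(u_i)\delta_{u_i}\Big).$$
These are MTP basis functions in the sense of [17, Section 4], with cut-off radius $1+\log N$. They are smooth, and invariant under permutations, rotations and reflections.

#### The diagrams

A **diagram** $G$ is a finite connected multigraph with a root $o$, edge lengths $t_e>0$, and a list of $k\ge0$ marked vertices. Repetitions are allowed, and the root may be marked. Its size is $|G|:=k+\tau$, where $\tau:=\sum_et_e$.

Give the vertices random positions $Y\in\mathbb R^3$, with $Y_o=0$ and joint density proportional to $\prod_ep_{t_e}(Y_{e^+}-Y_{e^-})$. If $Y_1,\dots,Y_k$ are the positions of the marks, the value of the diagram is
$$G(\sigma):=\mathbb E\prod_{i=1}^k\eta_\sigma(Y_i).\tag{3.2}$$

#### Representability

Let $\mathcal M$ be the set of positive measures giving mass at most $1$ to each cube $z+[0,1)^3$, $z\in\mathbb Z^3$.

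**Theorem 3.1.** *There are an absolute constant $C_0\ge1$ and sets of matrices $A_2\subset A_3\subset\cdots$, closed under deleting a zero row together with its column, with*
$$|A_N|\le N,\qquad\#\alpha\le\log N,\qquad|\alpha|\le(\log N)^3\qquad(\alpha\in A_N),$$
*that have the following property. Let $m$ be an integer with $1\le m\le(\log N)/C_0$, and let $G$ be a diagram with $k$ marks and $|G|\le m$. Then there are real $c_\alpha$, indexed by $\alpha\in A_N$ with $\#\alpha=k$, such that*
$$\sup_{\sigma\in\mathcal M}\Big|G(\sigma)-\sum_\alpha c_\alpha B_\alpha(\vartheta_N\sigma)\Big|\le e^{-m},\qquad\sum_\alpha|c_\alpha|w_\alpha\le N.$$

The proof is given in Section 3.3. We first show what these sets achieve for the Kohn–Sham model.

### 3.2. Approximation Error Estimate

For $x\in X$ let $Dx:=(x'-x)_{x'\in X\setminus\{x\}}$ be its environment.

**Theorem 3.2.** *Let $A_N$ be the sets of Theorem 3.1. For every model of Section 2.1 and every nondegenerate phase there are $C,s>0$ and potentials $V_N=\sum_{\alpha\in A_N}c_{\alpha,N}B_\alpha^N$ such that*
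$$|V^{\rm q}(X-x)-V_N(Dx)|\le CN^{-s}\qquad\text{for all }X\in\Omega,\ x\in X,\ N\ge2.\tag{3.3}$$
*In particular, for $\Gamma$-periodic $X$, the energy $E_N(X):=\sum_{x\in X/\Gamma}V_N(Dx)$ differs from $E^{\rm q}(X)$ by at most $CN^{-s}$ per atom.*

*Moreover, let $X_t$ be obtained by moving one atom and its periodic images with unit velocity along a line. If $X_t\in\Omega$ for $|t|\le\delta$, then $E^{\rm q}(X_t)$ is differentiable there and*
$$\Big|\frac d{dt}\big(E^{\rm q}(X_t)-E_N(X_t)\big)\Big|\le C_\delta N^{-s/3}.\tag{3.4}$$
*The constants do not depend on $X$, on $\Gamma$, or on the number of atoms in the cell.*

The proof needs a norm that measures the weight of an expansion in diagrams, and three lemmas about it.

#### Fields and the diagram norm

Let $\mathcal C$ be the algebra of continuous $O(3)$-invariant functions $F:\Omega\to\mathbb C$, with the supremum norm $\|\cdot\|$. We call its elements *fields* and put $F_X(y):=F(X-y)$. Maps such as $e^{t\Delta}$, $D_t$ and $\rho$ act on fields by acting on each $F_X$.

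Every diagram defines a field $X\mapsto G(\sigma_X)$. In particular, $\eta$ is the diagram with one vertex and one mark.

Choose $n_0\ge1$ with $\sigma_X/n_0\in\mathcal M$ for all $X\in\Omega$, and put $\Lambda:=e\max(n_0,\eta_+)$. Then $\|\Lambda^{-|G|}G\|\le e^{-|G|}$. Let $\|\cdot\|_*\in[0,\infty]$ be the norm whose unit ball is the closed absolutely convex hull in $\mathcal C$ of all $\Lambda^{-|G|}G$. Thus $\|F\|\le\|F\|_*$. Since its balls are closed and convex, $\|\cdot\|_*$ obeys the triangle inequality for series and integrals that converge in $\mathcal C$.

Let $G_0$ be a diagram with chosen vertices $z_1,\dots,z_j$. Then
$$\Big\|X\mapsto\mathbb E\prod_{i=1}^k\eta_X(Y_i)\prod_{l=1}^jF_l(X-Y_{z_l})\Big\|_*\le\Lambda^{|G_0|}\prod_l\|F_l\|_*.\tag{3.5}$$
Indeed, if the $F_l$ are diagrams, this field is the diagram obtained by gluing their roots to the vertices $z_l$, and sizes add. The general case follows by multilinearity and continuity.

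Taking for $G_0$ a point, an edge, and cycles of total length $t$, we obtain
$$\|F_1F_2\|_*\le\|F_1\|_*\|F_2\|_*,\qquad\|e^{t\Delta}F\|_*\le\Lambda^t\|F\|_*,\qquad\|D_t[F]\|_*\le p_t(0)\Lambda^te^{t\|F\|_*}.\tag{3.6}$$
For the last bound, expand the exponential in (2.5). The positions of the bridge at finitely many times are distributed as the vertices of a cycle.

With $\lambda_0:=1+\log\Lambda$, the operator
$$S:=(\lambda_0-\Delta)^{-1}=\int_0^\infty e^{-\lambda_0t}e^{t\Delta}dt$$
is therefore bounded in both norms.

#### A preconditioner

Let $\mathcal K$ consist of the families of kernels $K_X(y,y')$ that are invariant under simultaneous Euclidean motions of $(X,y,y')$, and for which $X\mapsto K_X(0,\cdot)$ is continuous from $\Omega$ to $L^1$. Its norm is $\sup_X\|K_X(0,\cdot)\|_1$.

For $\psi\in L^1$, the function $\psi K_X:=\int\psi(y)K_X(y,\cdot)\,dy\in L^1$ depends continuously on $X$, by dominated convergence. Hence $\mathcal K$ is a Banach algebra. It acts boundedly on $\mathcal C$ and is stable under left multiplication by fields.

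**Lemma 3.3.** *(i) The operators bounded for $\|\cdot\|_*$ are dense in $\mathcal K$. The fields with $\|F\|_*<\infty$ are dense in $\mathcal C$.*

*(ii) Suppose $K\in\mathcal K$ and $I-K_X$ is injective on $L^\infty$ for every $X$. Then some $Q\in\mathcal K$, bounded for $\|\cdot\|_*$, satisfies $\|K-Q(I-K)\|\le1/8$.*

*Proof.* (i) Polynomials times $e^{-|y|^2}$ are dense in $L^1$, and $\eta_X$ determines $X$. Hence the functions $X\mapsto\int P(y)e^{-|y|^2}\eta_X(y)\,dy$, with $P$ a polynomial, separate the points of $\Omega$. By the Stone–Weierstrass theorem, sums of expressions
$$\int P(y_0,\dots,y_k)\,e^{-\sum_{i=0}^k|y_i|^2}\prod_{i=1}^k\eta_X(y_i)\,dy_1\cdots dy_k$$
are dense in $C(\Omega;L^1(dy_0))$.

Averaging over $O(3)$ shows that invariant $P$ suffice for $\mathcal K$. By the First Fundamental Theorem [20], these are polynomials in the $|y_i|^2$ and $|y_i-y_j|^2$. So $Pe^{-\sum|y_i|^2}$ is a combination of derivatives of
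$$\exp\Big(-\sum_ic_i|y_i|^2-\sum_{i<j}c_{ij}|y_i-y_j|^2\Big)$$
with respect to the parameters, at $c_i=1$, $c_{ij}=0$.

Replace these derivatives by forward difference quotients, which converge in $L^1$. The resulting Gaussians have $c_i>0$ and $c_{ij}\ge0$. Each defines a multiple of an operator of the form (3.5), with an edge of length $1/(4c)$ for each nonzero parameter $c$. This proves the first claim. For the second, approximate the kernel $K_X(0,y)=F(X)p_1(y)$ and apply it to the field $1$.

(ii) By injectivity and the Hahn–Banach theorem, $\psi\mapsto\psi(I-K_X)$ has dense range in $L^1$. So for each $X$ some $\psi$ satisfies
$$\|K_X(0,\cdot)-\psi(I-K_X)\|_1<1/16,$$
and the same $\psi$ works in a neighborhood of $X$. The inequality is convex in $\psi$. A partition of unity, followed by averaging over $O(3)$, therefore gives $Q\in\mathcal K$ with $\|K-Q(I-K)\|\le1/16$. Now approximate $Q$ using (i). ∎

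#### Tame maps

A field $F$ is **tame** if $F=\sum_{j\ge0}F_j$ with $\|F_j\|\le Cq^j$ and $\|F_j\|_*\le C^{j+1}$.

A map $\Phi$ is **tame at** $F_*$ if, on a ball $\mathcal U\subset\mathcal C$ about $F_*$, it is a sum of holomorphic maps $\Phi_j:\mathcal U\to\mathcal C$ such that $\sup_{\mathcal U}\|\Phi_j\|\le Cq^j$ and, for each $L$,
$$\|\Phi_j(F)\|_*\le C_L^{j+1}\qquad\text{whenever }F\in\mathcal U,\ \|F\|_*\le L.$$

For a tame map and any $j_0$, consider
$$\Phi(z,F):=\sum_{j<j_0}\Phi_j(F)+\sum_{j\ge j_0}z^j\Phi_j(F).\tag{3.7}$$
With $\varrho:=\min(2,q^{-1/2})>1$, this deformation has two properties.

**(D1)** It is bounded and holomorphic on $\{|z|<\varrho\}\times\mathcal U$, and $\Phi(1,\cdot)=\Phi$.

**(D2)** For each $L$ there is $\delta_L>0$ such that $\|\Phi(z,F)\|_*$ is bounded for $|z|\le\delta_L$, $F\in\mathcal U$, $\|F\|_*\le L$.

By increasing $j_0$ we can make $\Phi(z,F)-\Phi(F)$ uniformly as small as we like. Conversely, any map with a deformation satisfying (D1) for some $\varrho>1$ and (D2) is tame: apply Cauchy's formula to its Taylor coefficients in $z$. The same remarks apply to fields.

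**Lemma 3.4.** *Sums, products and compositions of tame maps are tame. If $F$ is tame and $\Phi$ is tame at $F$, then $\Phi(F)$ is tame. The following maps are tame at a real field $F_*$:*

1. *linear maps bounded in both norms;*
2. *$F\mapsto\psi(F)$, for $\psi$ real analytic on an open interval containing the range of $F_*$;*
3. *$\rho[\cdot]$ and $\omega[\cdot]$.*

*Proof.* By (3.6), properties (D1) and (D2) survive sums and products, for maps as well as for fields. They survive composition once $\mathcal U$ is small and $j_0$ is large, so that the inner deformation takes values in the domain of the outer one. This argument also covers $\Phi(F)$.

Item 1 is immediate. For item 2, use the Chebyshev expansion of $\psi$ on a compact interval containing the range. Its $j$-th term is $O(q^j)$ on a complex neighborhood of that interval. It is also a polynomial of degree at most $j$ whose coefficients have absolute sum at most $C^{j+1}$. Item 3 follows from (2.6) and (3.6). ∎

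**Lemma 3.5.** *If $\Psi$ is tame at $F_*$, $\Psi(F_*)=F_*$ and $\|\Psi'(F_*)\|\le1/8$, then $F_*$ is tame.*

*Proof.* Choose $r_1>0$ so that $\mathcal U$ contains the closed ball of radius $2r_1$ about $F_*$, and $\|\Psi'\|\le1/6$ on the closed ball $\mathcal B$ of radius $r_1$. Take a deformation (3.7) within $r_1/12$ of $\Psi$. By Cauchy's estimate, $\Psi(z,\cdot)$ is $\frac14$-Lipschitz on $\mathcal B$.

By Lemma 3.3(i), choose $F^0$ with $\|F^0\|_*<\infty$ and $\|F^0-F_*\|\le r_1/12$. Define
$$\Theta_z(F):=(1-z)F^0+z\Psi(z,F).$$
For $|z|<\varrho\le2$ this map is $\frac12$-Lipschitz on $\mathcal B$ and moves $F_*$ by at most $5r_1/12$. Hence it maps $\mathcal B$ into itself. Its iterates from $F^0$ converge uniformly to a bounded holomorphic function $F(z)$, and $F(1)=F_*$.

We have $\Theta_z(F)-F^0=z(\Psi(z,F)-F^0)$. By (D2), there is $\delta>0$ such that for $|z|\le\delta$ the map $\Theta_z$ preserves the closed set $\{\|F-F^0\|_*\le r_1/2\}\subset\mathcal B$. So $\|F(z)\|_*$ is bounded for $|z|\le\delta$.

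The $j$-th Taylor coefficient of $F(z)$ is therefore $O(\varrho^{-j})$ in $\|\cdot\|$ and $O(\delta^{-j})$ in $\|\cdot\|_*$. These coefficients sum to $F_*$. ∎

*Proof of (3.3).* We write the equations as a fixed-point problem (Step 1), deduce that the site energy is tame (Step 2), and pass from diagrams to basis functions (Step 3).

*Step 1.* Equations (2.1) are equivalent to $U=\Phi(U)$, where
$$\Phi(U):=v(\rho[U])+S\Big(\lambda_0\big(U-v(\rho[U])\big)+\kappa\big(\rho[U]-Z\eta\big)\Big).\tag{3.8}$$
By (2.7) and Lemma 3.4, $\Phi$ is tame at $U_*$. Its derivative there is
$$K=-v'(\rho)\chi+S\big(\lambda_0(I+v'(\rho)\chi)-\kappa\chi\big).$$
The kernels $\chi^t$ belong to $\mathcal K$, by the Feynman–Kac formula, (2.8) and dominated convergence. Hence $\chi\in\mathcal K$ by (2.9), and so $K\in\mathcal K$. For bounded $w$, the equation $w=K_Xw$ is equivalent to (2.3). Thus (P3) allows us to take $Q$ from Lemma 3.3(ii).

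*Step 2.* The map $\Psi(U):=U-(I+Q)(U-\Phi(U))$ is tame at $U_*$ and fixes it. Its derivative there is $K-Q(I-K)$. By Lemma 3.5, $U_*$ is tame. By Lemma 3.4, so are $\rho$, $\omega$, $\phi$, $\mathfrak e$, $1/\eta$, and finally
$$V^{\rm q}=\pi^{3/2}e^{\Delta/4}(\mathfrak e/\eta).$$

Truncate the series for $V^{\rm q}$ after $O(\ell)$ terms and use the definition of $\|\cdot\|_*$. We obtain a constant $C_1$ and, for each $\ell\ge1$, a finite sum with
$$\Big\|V^{\rm q}-\sum_Ga_G\Lambda^{-|G|}G\Big\|\le Ce^{-\ell},\qquad\sum_G|a_G|\le e^{C_1\ell}.$$
Taking real parts, we may assume that the $a_G$ are real.

*Step 3.* It suffices to consider large $N$. Put $m:=\lfloor(\log N)/C_0\rfloor$ and $\ell:=m/(C_1+1)$. The diagrams with $|G|>m$ contribute at most $e^{C_1\ell-m}=e^{-\ell}$.

For the others, write $G(\sigma_X)=n_0^kG(\sigma_X/n_0)$ and apply Theorem 3.1. Since $n_0^k\le\Lambda^{|G|}$, the total error is again at most $e^{-\ell}$. Thus $V^{\rm q}(X)$ is within $Ce^{-\ell}$ of
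$$\sum_{\alpha\in A_N}c'_\alpha B_\alpha(\vartheta_N\sigma_X/n_0),\qquad\text{where}\quad\sum_\alpha|c'_\alpha|w_\alpha\le N^2.\tag{3.9}$$

If $0\in X$, the central atom adds $1$ to $M_{0,0}(\vartheta_N\sigma_X)$ and changes no other moment. The factors $M_{0,0}$ correspond to zero rows of $\alpha$. Hence (3.9) is a fixed combination $V_N$ of the functions $B^N_\alpha$, $\alpha\in A_N$, evaluated at $X\setminus\{0\}$. This proves (3.3) with $s=1/(C_0(C_1+1))$. ∎

### 3.3. Proof of Theorem 3.1

In this section $C$ denotes absolute constants. We let $L$ be a large integer, fixed at the end, and $C_L$ denotes constants depending only on $L$. Errors are measured in the supremum norm over $\mathcal M$. For $1\le k\le m$, let $\mathcal G_{m,k}$ be the set of diagrams with $k$ marks and size at most $m$.

The edge increments of a diagram are independent Gaussians conditioned to sum to zero around each cycle. Such conditioning reduces variances. Hence, in each Cartesian component and for any real $j_e$,
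$$\operatorname{Var}\Big(\sum_ej_e(Y_{e^+}-Y_{e^-})\Big)\le2\sum_et_ej_e^2.\tag{3.10}$$

For a multiindex $\mathbf n\in\mathbb N^3$ define the normalized scalar moment
$$\xi_{\mathbf n}(\sigma):=\frac1{1000\,I_{\mathbf n}}\int x^{\mathbf n}e^{-|x|^2}d\sigma,\qquad I_{\mathbf n}:=\int_{(0,\infty)^3}x^{\mathbf n}e^{-|x|^2}dx.$$

**Lemma 3.6.** *For $\sigma\in\mathcal M$,*
$$\int|x^{\mathbf n}|e^{-|x|^2}d\sigma\le1000\,I_{\mathbf n},\qquad\int|b_\alpha|\,d\sigma^{\otimes k}\le w_\alpha.$$
*Moreover, $B_\alpha=w_\alpha\pi_\alpha(\xi)$, where $\pi_\alpha$ is a convex combination of monomials of degree $k=\#\alpha$ in the variables $\xi_{\mathbf n}$, $|\mathbf n|\le2|\alpha|$.*

*Proof.* The function $h(t)=t^ne^{-t^2}$ is unimodal on $[0,\infty)$. To the right of its maximum, $(\log h)''\ge-4$. Hence $\int_0^\infty h\ge\frac12\max h$, and
$$\sum_{j\in\mathbb Z}\sup_{[j,j+1]}|h|\le2\Big(\int_0^\infty h+2\max h\Big)\le10\int_0^\infty h.$$
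Multiplying three such bounds gives the first claim. The others follow by expanding $b_\alpha$ in Cartesian components, where all coefficients are nonnegative. ∎

The next lemma treats a single diagram. It is the step that uses the particular form of the MTP basis.

**Lemma 3.7.** *Each $G\in\mathcal G_{m,k}$ is within $e^{-Lm}$ of a sum $\sum c_\alpha B_\alpha$ of at most $e^{C_Lm}$ terms, with $\#\alpha=k$, $|\alpha|\le C_Lm^3$ and $\sum|c_\alpha|w_\alpha\le C^m$.*

*Proof.* We have $G(\sigma)=\int W\,d\sigma^{\otimes k}$, where
$$W(x):=\mathbb E\prod_ie^{-|x_i-Y_i|^2}=W(0)\exp\Big(-\sum_i|x_i|^2+\sum_{i,j}P_{ij}\,x_i\cdot x_j\Big).$$
Here $P/2$ is the covariance of one Cartesian component of $(Y_i)$, after the law is reweighted by $e^{-\sum|Y_i|^2}$. The precision matrix of the reweighted non-root vertices is positive definite with nonpositive off-diagonal entries. Its inverse therefore has nonnegative entries, so $P_{ij}\ge0$. Expanding the exponential gives
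$$W=\sum_{\#\alpha=k}\gamma_\alpha b_\alpha,\qquad\gamma_\alpha\ge0.$$

Let $\Sigma$ be the covariance of one component of $(Y_i)$ before reweighting. Then $\pi^{-3k/2}W$ is a Gaussian probability density with covariance $\Sigma+\frac12I$ in each component. Hence $(I-P)^{-1}=I+2\Sigma$. By (3.10), $\Sigma_{ii}\le2\tau$, so
$$\|(I-P)^{-1}\|\le1+4k\tau\le2m^2.$$

For $\lambda:=1+1/(4m^2)$ it follows that $I-\lambda P\ge\frac12(I-P)$ as quadratic forms. Replacing $P$ by $\lambda P$ and integrating over the positive orthant, we get
$$\sum_\alpha\gamma_\alpha w_\alpha\lambda^{|\alpha|}\le1000^k(2\pi)^{3k/2}\le C_2^m,$$
with an absolute $C_2>1$. By Lemma 3.6, $G=\sum\gamma_\alpha w_\alpha\pi_\alpha(\xi)$ on $\mathcal M$. For some integer $D\le C_Lm^3$, the terms with $|\alpha|>D$ contribute at most $\frac12e^{-Lm}$.

The remaining sum is $\theta\,\mathbb E\pi_\alpha$, with $\theta\le C_2^m$ and $\alpha$ random. Each $\pi_\alpha$ is bounded by $1$ and $m$-Lipschitz for the maximum norm on a cube $[-1,1]^d$, where $d\le(2D+1)^3$.

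Put $\epsilon:=e^{-Lm}/(6C_2^m)$, and take an $(\epsilon/m)$-net of the cube with at most $(3m/\epsilon)^d$ points. Draw $n$ independent copies of $\alpha$. By Hoeffding's inequality, their empirical mean errs by more than $\epsilon$ at a given point with probability at most $2e^{-n\epsilon^2/2}$. For a suitable $n\le e^{C_Lm}$, some sample is thus $\epsilon$-accurate on the net, and hence $3\epsilon$-accurate on the cube. Multiplying its mean by $\theta$ finishes the proof. ∎

To make the indices independent of $G$, we show that all diagrams of a given size lie close to one space of moderate dimension.

**Lemma 3.8.** *There is a space of bounded functions on $\mathcal M$, of dimension at most $(CL)^{6m}$, that approximates every $G\in\mathcal G_{m,k}$ within $C^me^{-Lm}$. If $\log N\ge2Lm$, then also $|G(\sigma)-G(\vartheta_N\sigma)|\le C^me^{-Lm}$ on $\mathcal M$.*

*Proof.* Order the marks along a walk from the root that traverses each edge of a spanning tree twice, and put $Y_0:=0$. By (3.10), for any choice of signs each component of $\sum_i\pm(Y_i-Y_{i-1})$ has variance at most $8\tau$. Summing over the signs,
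$$\mathbb E\exp\Big(\sum_i|Y_i-Y_{i-1}|_1\Big)\le(2^ke^{4\tau})^3\le e^{12m}.$$
Since $\eta_\sigma\le C$, we may restrict (3.2) to the event $\sum_i|Y_i-Y_{i-1}|_1\le Lm$, at a cost of $C^me^{-Lm}$. On this event $|Y_i|\le Lm$, so $|\eta_\sigma(Y_i)-\eta_{\vartheta_N\sigma}(Y_i)|\le Ce^{-Lm}$. This proves the second claim.

Let $z_i\in\mathbb Z^3$ be the componentwise integer part of $Y_i$. On the same event, the increments of $(z_i)$ have total $\ell^1$ norm at most $(L+3)m$. The number of possible sequences $(z_i)$ is thus at most
$$2^{3m}\binom{(L+6)m}{3m}\le(CL)^{3m}.$$

The function $\zeta\mapsto\prod_i\eta_\sigma(z_i+\zeta(Y_i-z_i))$ is entire and bounded by $C^m$ for $|\zeta|\le e$. Hence $\prod_i\eta_\sigma(Y_i)$ is within $C^me^{-Lm}$ of its Taylor polynomial of total degree $Lm$ about $(z_i)$.

This polynomial has at most $\binom{(L+3)m}{3m}\le(CL)^{3m}$ coefficients. They depend on $\sigma$ and $(z_i)$, but not on $G$. Taking expectations shows that these coefficients, as functions of $\sigma$, span the required space. ∎

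*Proof of Theorem 3.1.* Let $\tilde G$ be the approximant of $G\in\mathcal G_{m,k}$ from Lemma 3.8. The functions $\tilde G$ form a bounded set that spans a space of dimension $d\le(CL)^{6m}$. Choose $G_1,\dots,G_d$ so that $|\det(\tilde G_1,\dots,\tilde G_d)|$ is at least half of its supremum. By Cramer's rule, every $\tilde G$ equals $\sum c_i\tilde G_i$ with $|c_i|\le2$. Thus $G$ is within $(1+2d)C^me^{-Lm}$ of $\sum c_iG_i$.

Replace each $G_i$ by its approximant from Lemma 3.7, and evaluate at $\vartheta_N\sigma\in\mathcal M$. If $\log N\ge2Lm$, the result differs from $G(\sigma)$ by at most $(CL)^{6m}e^{-Lm}$. Fix an absolute $L$ for which this is at most $e^{-m}$.

Let $\hat A_m$ consist of all indices used for all $k\le m$, the matrices obtained from them by deleting zero rows and their columns, and the empty matrix, which handles $k=0$. Then $|\hat A_m|\le e^{Cm}$, its elements satisfy $\#\alpha\le m$ and $|\alpha|\le Cm^3$, and our approximants have $\sum|c_\alpha|w_\alpha\le e^{Cm}$. For a sufficiently large $C_0$, the sets
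$$A_N:=\bigcup_{m\le(\log N)/C_0}\hat A_m$$
have all the stated properties. ∎

## 4. Practical Consequences

### 4.1. The Energy and Forces

*Proof of (3.4).* Along $X_t$, each atom moves relative to a given site with constant velocity of length $0$ or $1$. A partial derivative of $x^{\mathbf n}e^{-|x|^2}$ is a combination of two functions of the same form. The coefficients, and the ratios of neighboring $I_{\mathbf n}$, are $O(1+|\mathbf n|)$. The derivatives of $\vartheta_N$ are bounded uniformly in $N$.

By Lemma 3.6, the $p$-th derivative in $t$ of each normalized moment in (3.9) is therefore at most $C_p(1+|\mathbf n|)^{2p}$, while the moment itself is at most $1$ in absolute value. Since $\#\alpha\le\log N$ and $|\mathbf n|\le2(\log N)^3$, at every site
$$\Big|\frac{d^p}{dt^p}V_N\Big|\le C_pN^3.$$
The exponent does not depend on $p$.

Let $\psi(t)$ be the value of $V_{2N}-V_N$ at one site. By (3.3), $\|\psi\|_\infty\le CN^{-s}$ on $[-\delta,\delta]$. The interpolation inequality
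$$\|\psi'\|_\infty\le C_{p,\delta}\big(\|\psi\|_\infty+\|\psi\|_\infty^{1-1/p}\|\psi^{(p)}\|_\infty^{1/p}\big)$$
gives $\|\psi'\|_\infty\le C_\delta N^{-s/2}$ for a large fixed $p$.

Because of the cut-off, $\psi$ is nonconstant for at most $C_\delta(\log N)^3$ sites modulo $\Gamma$. Hence $|\frac d{dt}(E_{2N}-E_N)|\le C_\delta N^{-s/3}$. Summing along $N,2N,4N,\dots$ proves both differentiability and (3.4). ∎

Theorem 3.2 bounds the number of basis functions, not the cost of contracting them exactly. However, (3.9) is a polynomial in $O(\log^9N)$ scalar moments, with absolute coefficient sum at most $N^2$. Sampling its monomials as in Lemma 3.7 gives a formula for the site energy with error $O(N^{-s})$ that takes $N^{O(1)}$ operations. That formula is rotation invariant only up to the same error.

### 4.2. Training

Since $A_N$ does not depend on the model, the coefficients can be learned by linear regression. We use [9, Theorem 11.3]. For a target bounded by $M$, consider least squares on $n$ independent noiseless samples in an $N$-dimensional space, with the prediction truncated at $\pm M$. Its expected squared error is at most $CM^2N(1+\log n)/n$ plus eight times the best squared error in that space.

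Apply this to the energy per atom, for any distribution of periodic configurations in $\Omega$ with a bounded number of atoms per cell. Choosing $N\approx(n/\log n)^{1/(1+2s)}$ gives a root mean square error
$$O\big((\log n/n)^{s/(1+2s)}\big).$$
The constant is independent of the distribution and of the cell size. Thus polynomially many DFT calculations in $1/\varepsilon$ suffice.

## 5. Verification of the Hypothesis

Let $\Omega(r,R)$ be the closure of the set of all periodic configurations in $\mathcal X(r,R)$, with arbitrary cells.

**Theorem 5.1.** *Fix $\beta,\kappa,Z,r,R$ and $e_{\rm xc}$. For all sufficiently small $|\theta|$, the model with exchange-correlation $\theta e_{\rm xc}$ has a nondegenerate phase on $\Omega(r,R)$. For $\theta=0$, the potential $U_X$ is the only bounded real solution of (2.1).*

Apply this with $(r/2,R+r)$ in place of $(r,R)$, and take $\delta=r/2$. For these models, **both estimates of Theorem 3.2 then hold for every periodic configuration in $\mathcal X(r,R)$**. In particular, they hold for the reduced Hartree–Fock model ($\theta=0$) at every positive temperature.

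For a fixed cell and $\theta=0$, existence and uniqueness are due to Nier [13]. The coercivity below has a periodic counterpart in [11]. We need statements uniform in the cell, so we give the proofs.

**Lemma 5.2.** *Let $U_0,U_1$ be bounded and real, and put $\bar\chi:=\int_0^1\chi_{(1-t)U_0+tU_1}dt$. If $w\in L^\infty$ and $-\Delta w+\kappa\bar\chi w=0$, then $w=0$.*

*Proof.* We first prove two bounds, uniform over real $U$ with $\|U\|_\infty\le M$.

By (2.6) and (2.8), $\int|\chi_j(y,y')|e^{|y-y'|}dy'\le C^{j+1}$. Hölder's inequality and (2.9) give, for a small $\gamma>0$,
$$\sup_y\int|\chi_U(y,y')|e^{\gamma|y-y'|}dy'\le C.\tag{5.1}$$
In particular, $\chi_U$ is bounded on $L^2$ by Schur's test.

For real, bounded, compactly supported $\psi$, consider the positive measure $\mathfrak m(A\times B):=\|1_A(H)\psi1_B(H)\|_{\rm HS}^2$. By (2.8),
$$\langle\psi,\chi^t\psi\rangle=-\iint\frac{e^{-t\lambda}-e^{-t\lambda'}}{\lambda-\lambda'}\,d\mathfrak m(\lambda,\lambda').$$
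The same formula holds for $\chi_U$, with $f$ in place of the exponential. Indeed, the $j$-th term $h_j\zeta(\zeta-a)^j$ of $f$ has $\lambda$-derivative bounded by $Cq^je^{-\beta\lambda}$ for $\lambda\ge-M$, so dominated convergence applies.

Since $-f'(\lambda)\ge(1+a)^{-2}\beta e^{-\beta\lambda}$ for $\lambda\ge-M$, we conclude that $\chi_U\ge(1+a)^{-2}\chi^\beta\ge0$ as quadratic forms. Again by (2.8),
$$\langle\psi,\chi^\beta\psi\rangle=\iint\chi^\beta(y,y')\Big(\psi(y)^2-\tfrac12\big(\psi(y)-\psi(y')\big)^2\Big)\ge c\|\psi\|_2^2-C\|\nabla\psi\|_2^2.$$
Using a small multiple of this inequality and averaging over the potentials, we get
$$\|\nabla\psi\|_2^2+\kappa\langle\psi,\bar\chi\psi\rangle\ge c\|\psi\|_2^2\qquad(\psi\in H^1),\tag{5.2}$$
with some $c>0$.

We may take $w$ real. Its gradient is bounded, since $w$ and $\Delta w$ are. Test the equation with $e^{-2\delta|y|}w$, where $0<\delta\le\gamma$, and put $\psi:=e^{-\delta|y|}w$. By (5.1), Schur's test and $e^{\delta t}-1\le(\delta/\gamma)e^{\gamma t}$, the left side of (5.2) is at most $(\delta^2+C\delta)\|\psi\|_2^2$. For small $\delta$ this forces $\psi=0$. ∎

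**Lemma 5.3.** *Let $U$ and $n$ be real, continuous and periodic, with $0<n_-\le n\le n_+$ and $-\Delta U=\kappa(\rho[U]-n)$. Then $\|U\|_\infty\le C(\beta,\kappa,n_-,n_+)$.*

*Proof.* If $W(0)=0$, the mean of $W$ over the sphere of radius $t$ is
$$\frac1{4\pi}\int_{|y|<t}\Big(\frac1{|y|}-\frac1t\Big)\Delta W\,dy.\tag{5.3}$$
The weight is nonnegative and has integral $t^2/6$.

*Lower bound.* Suppose $U$ attains its minimum $-M$ at $0$, and put $W:=U+M\ge0$. Then $\Delta W=\kappa(n-\rho)\le\kappa n_+$, so (5.3) gives $\int_{|y|<1}W\le C$. Nonnegativity of (5.3) at $t=2$ gives $\int_{|y|<1}\rho<17n_+$.

Fix $\lceil68n_+\rceil$ smooth orthonormal functions $\psi_i$ supported in the unit ball. They satisfy $\langle\psi_i,(H+M)\psi_i\rangle\le C_3$, and $H+M\ge0$. If $M\ge2C_3$, Markov's inequality puts at least half of the spectral measure of each $\psi_i$ in $\{\lambda\le0\}$, where $f\ge\frac12$. Then
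$$\int_{|y|<1}\rho\ge\sum_i\langle\psi_i,f(H)\psi_i\rangle\ge17n_+,$$
a contradiction. Hence $U\ge-2C_3$, and so $\rho\le D_\beta[U]\le C$.

*Upper bound.* Suppose $U$ attains its maximum $M'>0$ at $0$, and put $W:=M'-U\ge0$. Then $\Delta W=\kappa(\rho-n)\le C$. By (5.3), $\rho(0)\ge n_-$, and the spherical means of $W$ are at most $Ct^2$.

The bridge in (2.5) is rotation invariant, so $\mathbb E\int_0^\beta W(\mathfrak b_s)\,ds\le C$. This integral exceeds $\beta M'/2$ with probability at most $C/M'$. Using the lower bound on $U$ on that event, we find
$$n_-\le\rho(0)\le D_\beta[U](0)\le C\big(e^{-\beta M'/2}+1/M'\big).$$
This bounds $M'$. ∎

*Proof of Theorem 5.1.* First let $\theta=0$. Lemma 5.2, applied to the difference of two solutions, gives uniqueness. With $U_0=U_1$ it gives (P3).

For periodic $X$, put $n_t:=(1-t)\rho[0]+tZ\eta_X$ and consider
$$U=S\big(\lambda_0U+\kappa(\rho[U]-n_t)\big)$$
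among real continuous periodic functions. At $t=0$ it has the solution $U=0$. Its linearization is the identity plus a compact operator, and is injective by Lemma 5.2, hence invertible. The set of solvable $t\in[0,1]$ is therefore open. It is closed by Lemma 5.3 and compactness of $S$. So a solution exists at $t=1$.

These solutions are bounded and Lipschitz uniformly in $X$. By (2.5) and (2.6), $\rho[U]$ passes to bounded, locally uniform limits. The Arzelà–Ascoli theorem thus gives a solution for every $X\in\Omega(r,R)$. Together with uniqueness, it also shows that the solution depends continuously and equivariantly on $X$. This proves (P1) and (P2).

To treat small $\theta$, we show that $I-K$ is invertible on $\mathcal C$ at $\theta=0$. Lemma 3.3(ii) and a Neumann series give a left inverse in $I+\mathcal K$. For periodic $X$ it is also a right inverse on continuous periodic functions, since $I-K_X$ is invertible there. By density of the periodic configurations, it is a right inverse on $\mathcal C$.

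The implicit function theorem, applied to (3.8) with $\theta v$ in place of $v$, now gives a real solution in $\mathcal C$ for small $|\theta|$. By Lemma 2.1 and Cauchy's estimate, the corresponding $K\in\mathcal K$ depends continuously on $\theta$. Left invertibility persists, and with it (P3). ∎

## 6. Conclusion

We have proved that one fixed family of MTP bases approximates every nondegenerate phase of the positive-temperature Kohn–Sham model of Section 2.1 at an algebraic rate. The estimates cover energies and forces, are uniform in the system size, and include the error from the cut-off. For this model they settle both points left open in [17].

The exponent $s$ depends on the model and the phase. We have not estimated it, nor shown that an algebraic rate is the best possible. The sets $A_N$ come from an existence argument and differ from the total-degree sets used in practice. Point nuclei, nonlocal pseudopotentials, gradient-corrected functionals and vacuum regions are not covered.
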